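\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Div}{\mathrm{D}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ifn}{\mathbf{1}}

\begin{document}

\title{How many conditioned draws determine a large deviation rate?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The finite-sample Sanov bounds of \citet{B20} estimate the exponential rate of an event from the law of one draw conditioned on it. We determine how far any such bounds can be improved by using the joint law of $k$ conditioned draws. On $m$ letters, the optimal gap between upper and lower bounds is $\ln (m/k^2) + O(\ln\ln m)$ for $k \le \sqrt m$, and it vanishes once $k \gg \sqrt m$. The lower bound holds even for uniform data and convex events. Its proof also shows that testing entropy with any positive advantage takes $\tilde\Theta(\sqrt m)$ samples, improving a lower bound of $\tilde\Omega(m^{1/4})$.
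\end{abstract}

\vspace{1em}
Conditioning an i.i.d.\ sample on a rare event changes its law, and the size of that change measures how rare the event is. A single conditioned draw shows part of the change, and the whole sample shows all of it. How many draws must be examined jointly before the rate of the event can be read off?

\section{Setup}

Let $P$ be a distribution of full support on $\cX = \{1,\dots,m\}$, and let $\hat P_n$ be the empirical measure of $Z \sim P^n$. Its possible values are called $n$-types. We write $\Ent(Q)$ for entropy, $\Div(Q \| P)$ for relative entropy, and $\Ent(Q,P) = \Ent(Q) + \Div(Q\|P)$ for cross entropy.

For a set $\cA$ of distributions with $\Pr(\hat P_n \in \cA) > 0$, the \emph{rate} is
$$R_n(\cA) := -\frac1n \ln \Pr(\hat P_n \in \cA).$$
Let $\mu_\cA$ be the law of $Z$ given $\hat P_n \in \cA$. Let $\omega_\cA^{(k)}$ be its marginal on $k$ coordinates, and put $\omega_\cA := \omega^{(1)}_\cA$. Our starting point is the following result, which rests on an identity of \citet{C84}.

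\begin{theorem}[{\citealp[Theorem 3 and its proof]{B20}}]
\label{thm:source}
$R_n(\cA) = \Ent(\omega_\cA, P) - \frac1n \Ent(\mu_\cA)$. Consequently,
$$\Div(\omega_\cA \| P) \le R_n(\cA) \le \Ent(\omega_\cA, P).$$
\end{theorem}

These bounds are $\Ent(\omega_\cA)$ apart, which can be as much as $\ln m$. One can try to narrow the gap with a better function of $\omega_\cA$, or with the additional information in $\omega^{(k)}_\cA$. The next definition covers both approaches.

\paragraph*{Realizable rates.}
Fix $P$ and $k$. A sequence of sets $(\cA_n)$ \emph{realizes} the pair $(\omega^*, r)$ if
$$\omega^{(k)}_{\cA_n} \to \omega^* \qquad\text{and}\qquad R_n(\cA_n) \to r \qquad \text{as } n \to \infty .$$
Let $W(m,k)$ be the supremum of $|r - r'|$ over all $P$ and $\omega^*$ for which both $(\omega^*,r)$ and $(\omega^*,r')$ can be realized. Suppose that for each $P$ we have continuous functions $\Phi_-,\Phi_+$ such that
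\begin{align}
\label{eq:method}
\Phi_-(\omega^{(k)}_\cA) - o(1) \le R_n(\cA) \le \Phi_+(\omega_\cA^{(k)}) + o(1)
\end{align}
uniformly in $\cA$. Then the worst-case gap $\Phi_+ - \Phi_-$ is at least $W(m,k)$.

\section{Main results}

Throughout, $c, C, m_0$ denote positive absolute constants, which we do not optimize.

\subsection{A limit on all bounds that use $k$ draws}

Our main result constructs events with a whole interval of rates and a single limiting $k$-draw law.

\begin{theorem}
\label{thm:lower}
Let $P$ be uniform on $m \ge m_0$ letters, let $k \ge 1$, and put
$$I := \Big[\, \ln\ln m + C ,\;\; \ln \frac{m}{k^2} - 3\ln\ln m - C \,\Big].$$
There is one law $\omega^*$ on $\cX^k$ such that, for every $r \in I$, the pair $(\omega^*, r)$ is realized both
\begin{enumerate}
\item[(a)] by a sequence of convex polytopes $\cA_n$, and
\item[(b)] by an open subset $\cA$ of the simplex that does not depend on $n$.
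\end{enumerate}
In particular, $W(m,k) \ge \ln (m/k^2) - 4\ln\ln m - 2C$.
\end{theorem}

For uniform $P$, all rates lie in $[0,\ln m]$. So if $k = m^{o(1)}$, the law $\omega^*$ is consistent with all but a vanishing fraction of the possible rates.

Part (a) shows that it does not help to require \eqref{eq:method} only for convex sets. Part (b) shows that it does not help to require it only for fixed open sets, whose rates are given by Sanov's theorem. The two restrictions cannot be combined: for a fixed open convex set, the conditional limit theorem \citep{C84} gives $R_n(\cA) - \Div(\omega_\cA\|P) \to 0$.

\subsection{A matching finite-sample bound}

The direct extension of Theorem \ref{thm:source} to blocks estimates the rate by $\frac1k \Div(\omega^{(k)}_\cA \| P^k)$. That estimate can require $k$ of order $m$.\footnote{Let $P$ be uniform, $m$ even, and $\cA$ the set of distributions supported on at most $m/2$ letters. The rate tends to $\ln 2$. In the limit, the conditioned draws are uniform on a random half of $\cX$. A string with $j$ distinct letters then has likelihood ratio at most $2^{k-j}$, and $\E[k-j] \le k^2/m$. So the block estimate is at most $(k/m)\ln 2$ in the limit.} A different estimate attains the $\sqrt m$ threshold of Theorem \ref{thm:lower}.

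Let $F_k$ be the Fej\'er polynomial of degree $k-1$, defined by $F_k(\sin^2\theta) = \big(\frac{\sin k\theta}{k \sin\theta}\big)^2$. Set
$$G_k(Q) := \sum_{a \in \cX} Q(a) \int_{Q(a)}^1 \frac{1 - F_k(t)}{t}\, dt ,
\qquad
\psi(v) := \begin{cases} v, & v \le 1, \\ 1 + \ln v, & v > 1. \end{cases}$$
Since $F_k(0) = 1$, the function $G_k$ is a polynomial of degree at most $k$.

\begin{theorem}
\label{thm:upper}
Fix any $P$, $\cA$ and $n \ge k$, and let $\delta_n := \frac mn \ln(n+1)$. The quantity
$\hat R := \Ent(\omega_\cA,P) - \E_{\mu_\cA} [G_k(\hat P_n)]$
depends on $\cA$ only through $\omega_\cA^{(k)}$, and
$$\hat R - \psi(m/k^2) - \delta_n \le R_n(\cA) \le \hat R + \delta_n .$$
Moreover, $W(m,k) \le \psi(m/k^2)$. If $k \ge 2$ and $\Lambda := \ln(m/k^2) \ge 1$, then also $W(m,k) \le \Lambda - \ln \Lambda + O(1)$.
\end{theorem}

Thus $W(m,k) \le m/k^2$ always. For fixed $\epsilon > 0$ and $2 \le k \le m^{1/2 - \epsilon}$, the two theorems give
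$$W(m,k) = \ln \frac{m}{k^2} - \Theta(\ln\ln m) \qquad \text{as } m \to \infty,$$
so even the correction term in Theorem \ref{thm:lower} has the right order.

\subsection{A consequence for entropy testing}

A \emph{weak test} for entropy at level $h$ and gap $\gamma$ receives i.i.d.\ samples from an unknown $Q$ on $\cX$. It must accept with probability above $1/2$ if $\Ent(Q) \ge h + \gamma$, and below $1/2$ if $\Ent(Q) \le h$. Its advantage may be arbitrarily small. Let $k^*(m,\gamma)$ be the least number of samples that suffices for every $h$.

\begin{corollary}
\label{cor:test}
For $m \ge m_0$ and $1 \le \gamma \le \ln m - 2$,
$$c\, \frac{\sqrt{m e^{-\gamma}}}{(\ln m)^{3/2}} \le k^*(m,\gamma) \le \Big\lceil 2\sqrt{m e^{-\gamma}} \Big\rceil .$$
The lower bound also holds for adaptive queries to a list of $\lfloor (m-1)/4 \rfloor$ symbols whose empirical measure is $Q$.
\end{corollary}

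For constant $\gamma$, the best earlier lower bound we know is $\tilde\Omega(m^{1/4})$. It was proved by \citet[Section 7.3]{BCHTV} in their work on statistical zero knowledge.

\section{Discussion}

Call a finitely supported law on distributions a \emph{prior}. Priors are \emph{$k$-equivalent} if they give the same expectation to every polynomial in $Q$ of degree at most $k$.

Conditioning uniform data on an event produces a prior, the conditional law of $\hat P_n$, but not an arbitrary one. A type that falls short of the largest entropy in $\cA$ by any fixed amount gets exponentially small weight. So we need equivalent priors under which the entropy is exactly constant, and Theorem \ref{thm:lower} rests on their construction.

\begin{lemma}
\label{lem:exact}
With $m,k,I$ as in Theorem \ref{thm:lower}, there are $k$-equivalent priors $\Pi_r$, $r \in I$, such that every $Q$ in the support of $\Pi_r$ satisfies
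$$\Ent(Q) = \ln m - r, \qquad Q(1) = Q(2) = 1/m, \qquad Q(a) = 0 \text{ for } a > m/2 .$$
\end{lemma}

The closest work on conditioned marginals is \citet{B26}, which studies the case $k=1$. It shows that symmetric events can have $\omega_\cA = P$, and that well-separated modes of comparable probability make $R_n(\cA) - \Div(\omega_\cA\|P)$ of constant order.

The factor $k^2$ comes from polynomial approximation of $x \ln x$ near zero. That approximation, and the dual use of moment-matched product priors, are central to entropy estimation \citep{JVHW,WY}. The priors used there control entropy only with high probability. \citet{BKT} proved that bounded-error polynomials for approximating entropy need degree $\tilde\Omega(\sqrt m)$; Corollary \ref{cor:test} extends this to unbounded error.

Several devices in our proof have precedents. Interpolation at the squares appears in the dual polynomial for OR of \citet{Spalek}. Removing a set of tiny mass while preserving low moments goes back to \citet{RS}, and is used for threshold degree by \citet{BT} and \citet{SW}. Distributions with equal power sums are used by \citet{AOST}. We combine these ideas to fix the entropy within a constant on the entire support of a prior. We then remove the remaining error by a feedback construction, in which each block of letters cancels the error of the previous blocks.

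The marginals in Theorem \ref{thm:lower} agree in the limit, and we do not claim equality at finite $n$. We also leave open the coefficient of $\ln\ln m$, which our bounds place between $1$ and $4$, and the order at which $W(m,k)$ decays for $k \gg \sqrt m$.

\section{Proofs}

We twice use the following inequality, for integers $1 \le d \le z$:
\begin{align}
\label{eq:binom}
\frac{(z!)^2}{(z-d)!\,(z+d)!} = \prod_{i=1}^d \Big(1 - \frac{d}{z+i}\Big) \le e^{-d^2/(2z)} .
\end{align}
We also use the standard bounds on types \citep[Section 11.1]{CT}. There are at most $(n+1)^m$ $n$-types, and the number of strings of type $T$ lies between $(n+1)^{-m}e^{n\Ent(T)}$ and $e^{n \Ent(T)}$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Assume $I$ is nonempty, so that $k \le \sqrt m$. Take the priors of Lemma \ref{lem:exact} and let $\omega^* := \E_{Q \sim \Pi_r}[Q^{\otimes k}]$. By $k$-equivalence, $\omega^*$ does not depend on $r$.

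Fix $r \in I$. By Carath\'eodory's theorem, we can write $\omega^* = \sum_{i=1}^J \beta_i Q_i^{\otimes k}$, where $J \le (m+1)^k$, the weights $\beta_i > 0$ sum to one, and each $Q_i$ lies in the support of $\Pi_r$. In particular, $\Div(Q_i \| P) = r$. Since $J < 2^{m/2}$, we can give the indices $i$ distinct nonzero $0$--$1$ vectors $t_i$, indexed by the unused letters $a > m/2$.

In the rest of this proof $n \to \infty$ with everything else fixed. For each $i$, form an $n$-type with counts $t_i$ on the unused letters, count $z := \lfloor n/m \rfloor$ on each of the letters $1$ and $2$, and counts $nQ_i(a) + O(1)$ elsewhere. Its entropy is $\Ent(Q_i) + O(\frac{\ln n}{n})$, so its probability is $e^{-nr + O(\ln n)}$.

Moving $d$ counts from letter $1$ to letter $2$ multiplies this probability by the left side of \eqref{eq:binom}. Take the least $d$ that makes the probability at most $\beta_i e^{-nr - \sqrt n}$. Then $1 \le d = O(n^{3/4})$, and the last move multiplies the probability by $\frac{z-d+1}{z+d} = 1 - o(1)$. The resulting types $T_{n,i}$ therefore satisfy
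\begin{align}
\label{eq:types}
T_{n,i} \to Q_i , \qquad \Pr(\hat P_n = T_{n,i}) = (1 + o(1))\, \beta_i\, e^{-nr - \sqrt n} .
\end{align}
Given $\hat P_n = T_{n,i}$, the first $k$ draws are a sample without replacement from that type, so their law tends to $Q_i^{\otimes k}$. Hence the finite sets $\{T_{n,1},\dots,T_{n,J}\}$ realize $(\omega^*, r)$.

For (a), let $\cA_n$ be the convex hull of $T_{n,1},\dots,T_{n,J}$. If a convex combination of these points is an $n$-type, then the same combination of the $t_i$ is an integer vector, and so is a vertex of the unit cube. Vertices are extreme points and the $t_i$ are distinct, so only one $i$ has positive weight. Thus $\cA_n$ contains no further $n$-types, and it defines the same event as the finite set.

For (b), Eq.~\eqref{eq:types} gives $\Div(T_{n,i}\|P) = r + (1+o(1))n^{-1/2}$. For each large $n$, choose an open neighborhood $\cU_n$ of $\{T_{n,1},\dots,T_{n,J}\}$ on which $\Div(\cdot\|P) > r + 0.9\, n^{-1/2}$, and which contains no other $n'$-type for any $n' < 2n$. Let $\cA$ be the union of these neighborhoods.

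Consider an $n$-type $T \in \cU_{\ell}$. If $\ell > n/2$, then $T = T_{\ell,i}$ for some $i$. This point has a coordinate equal to $1/\ell$, so $\ell$ divides $n$, and $\ell = n$. If $\ell \le n/2$, then $\Div(T\|P) > r + 1.2\, n^{-1/2}$. Types of the second kind have total probability at most $(n+1)^m e^{-nr - 1.2\sqrt n}$, which is negligible compared with \eqref{eq:types}. So $\cA$ also realizes $(\omega^*,r)$.
\end{proof}

Lemma \ref{lem:exact} combines two ways of changing entropy without changing low moments. One has a wide range and bounded error, and the other has a narrow range and no error.

\begin{lemma}
\label{lem:coarse}
There are absolute constants $C_0, N_0$ with the following property. Let $N \ge N_0$, $L := \ln N$, and $k^2L^3 \le N$. There are $k$-equivalent priors $\pi_h$, for $h \in [\ln(k^2L^3), L]$, on the $N$-types over $4N+1$ letters, such that $|\Ent(Q) - h| \le C_0$ for every $Q$ in the support of $\pi_h$.
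\end{lemma}

\begin{lemma}
\label{lem:fine}
Let $K := k+1$. There are a number $h_*$ and $k$-equivalent priors $\rho_t$ on $K$ letters, for $|t| \le 2/K^3$, such that $\Ent(Q) = h_* + t$ for every $Q$ in the support of $\rho_t$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:exact}]
Let $B := \lceil 5\log_2 m\rceil$ and $N := \lfloor m/(10B) \rfloor$, so that $L = \ln m - \ln\ln m + O(1)$. If $I$ is nonempty, then $k^2 \ln^4 m \le e^{-2C}m$, so Lemma \ref{lem:coarse} applies when $C$ and $m_0$ are large.

Put $w_j := (1 - 3/m)\,2^{-j}/(1 - 2^{-B})$. We build $Q$ by concatenation:
$$Q = \Big( \tfrac1m,\ \tfrac1m,\ w_1Q_1,\ \dots,\ w_BQ_B,\ \tfrac1m Q_*,\ 0,\dots,0 \Big).$$
Here each $Q_j$ is a distribution on $4N+1$ letters and $Q_*$ is one on $k+1$ letters. This uses $B(4N+1) + k + 3 \le m/2$ letters. By the grouping rule,
\begin{align}
\label{eq:group}
\Ent(Q) = H_0 + \sum_{j=1}^B w_j \Ent(Q_j) + \frac1m \Ent(Q_*),
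\end{align}
where $H_0 = O(1)$ is the entropy of the vector of block weights.

Given $r \in I$, define $h$ by
$$\ln m - r = H_0 + (1 - 3/m)h + h_*/m .$$
Then $h = \ln m - r + O(1)$, with an implied constant independent of $C$. So for large $C$, the interval $[h - 2C_0, h + 2C_0]$ lies inside $[\ln(k^2L^3), L]$.

Set $e_0 := 0$. For $j = 1,\dots,B$, conditionally on the earlier blocks, draw
$$Q_j \sim \pi_{h - e_{j-1}/w_j} \qquad\text{and set}\qquad e_j := e_{j-1} + w_j\big(\Ent(Q_j) - h\big).$$
Lemma \ref{lem:coarse} gives $|e_j| \le C_0w_j = 2C_0 w_{j+1}$, so by induction every prior we call for exists. At the end, $m|e_B| \le 2C_0m^{-4} \le 2/(k+1)^3$, and we draw $Q_* \sim \rho_{-me_B}$. Let $\Pi_r$ be the law of $Q$. Since $\sum_j w_j\Ent(Q_j) = (1-3/m)h + e_B$, Eq.~\eqref{eq:group} gives $\Ent(Q) = \ln m - r$ for every outcome.

A monomial in $Q$ of degree at most $k$ factors into monomials of degree at most $k$ in the separate blocks. Given the earlier blocks, each factor has a conditional expectation that depends neither on those blocks nor on $r$. Integrating out the blocks in reverse order shows that the $\Pi_r$ are $k$-equivalent.
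\end{proof}

To prove Lemma \ref{lem:coarse}, we match moments in one dimension, take a product measure, and then remove its atypical outcomes. The next two lemmas handle the first and last steps.

\begin{lemma}
\label{lem:interp}
For integers $b \ge s \ge 1$ and $k \ge 1$, there are probability measures $\sigma_0,\sigma_1$ on $\{1,\dots,1+bk^2\}$ with equal moments up to order $k$, such that
$$\sigma_0 \le \delta_1 + \tau, \qquad \sigma_1 \le \delta_s + \tau, \qquad \text{where } \tau := \frac{2s}{b}\sum_{j=1}^k \frac{e^{-j^2/(2k)}}{j^2}\,\delta_{1+bj^2} .$$
Here $\delta_x$ denotes the point mass at $x$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:interp}]
Let $u := (s-1)/b \in [0,1)$. By Lagrange interpolation, every polynomial $f$ of degree at most $k$ satisfies
$$f(s) = \sum_{j=0}^k \ell_j f(1+bj^2), \qquad \ell_j := \prod_{0 \le i \le k,\ i \ne j} \frac{u - i^2}{j^2 - i^2}.$$
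Clearly $0 < \ell_0 \le 1$. For $j \ge 1$, the numerator of $\ell_j$ has absolute value at most $u (k!)^2/j^2$, and the denominator has absolute value $(k-j)!\,(k+j)!/2$. So \eqref{eq:binom} gives $|\ell_j| \le 2u\,j^{-2}e^{-j^2/(2k)}$.

Splitting $\ell_j$ into positive and negative parts, the measures
$$\ell_0\delta_1 + \sum_{j \ge 1} \ell_j^+\delta_{1+bj^2} \qquad\text{and}\qquad \delta_s + \sum_{j\ge1} \ell_j^-\delta_{1+bj^2}$$
have equal moments of orders $0,\dots,k$. Divide both by their common mass, which is at least one.
\end{proof}

\begin{lemma}
\label{lem:trim}
Let $\pi$ be a probability measure on a finite set $\Omega$. Let $\phi_0 = 1, \phi_1,\dots,\phi_D$ be orthonormal in $L^2(\pi)$, with $\sum_i \phi_i^2 \le M$ everywhere. If $\pi(E) \le 1/(2M)$, then some probability measure on $\Omega \setminus E$ gives every $\phi_i$ the same expectation as $\pi$ does.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:trim}]
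Define $\mathcal{T}g := \sum_i \phi_i \int_E \phi_i\, g \, d\pi$. By Cauchy--Schwarz, $|\sum_i\phi_i(x)\phi_i(y)| \le M$, so $\|\mathcal{T}g\|_\infty \le \frac12\|g\|_\infty$. Therefore $g := \sum_{j \ge 0}\mathcal{T}^j 1$ satisfies $\|g - 1\|_\infty \le 1$ and $g = 1 + \mathcal{T}g$. In particular, $g \ge 0$. By orthonormality,
$$\int \phi_i\, g\,d\pi = \int \phi_i\, d\pi + \int_E \phi_i\, g\, d\pi .$$
So the measure $g\,\ifn_{\Omega\setminus E}\,\pi$ has the required integrals. The case $i = 0$ shows that its mass is one.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:coarse}]
All implied constants here are absolute, and $N$ is large. Put
$$s := \Big\lfloor \frac{N}{k^2L^3} \Big\rfloor, \qquad b := \lceil sL \rceil \le \frac{2N}{k^2L^2}, \qquad \eta := \frac{57}{L} \le \frac14 .$$
Take $\sigma_0,\sigma_1$ from Lemma \ref{lem:interp}; they are supported in $\{1,\dots,N\}$. Given $h$, choose $\theta \in [0,1]$ with $|L - \theta\ln s - h| \le \ln 2$, and let $\sigma := (1-\theta)\sigma_0 + \theta\sigma_1$. The measure $\tau$ has mass at most $4/L$, so
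\begin{align}
\label{eq:logmean}
\big| \E_{x \sim \sigma}[\ln x] - \theta \ln s \big| \le 4 .
\end{align}

\emph{A product measure.} Define a law $\nu$ on $\{0,\dots,N\}$ by
$$\nu(x) := \frac{1-2\eta}{4x}\,\sigma(x) + N^{-x}\,\ifn(x \le k) \qquad \text{for } x \ge 1 .$$
The remaining mass, which is at least $1/2$, goes to $0$. The moments of $\nu$ up to order $k$ do not depend on $\theta$. Let $Y_1,\dots,Y_{4N}$ be i.i.d.\ from $\nu$, and set $S := \sum_a Y_a$ and $U := \sum_a Y_a\ln Y_a$. By the definition of $\nu$ and \eqref{eq:logmean},
\begin{align}
\label{eq:means}
\E S = (1 - 2\eta)N + O(1), \qquad \E U = N\theta\ln s + O(N).
\end{align}

\emph{Concentration.} Let $\lambda := 1/(4bk)$. Then $\lambda s \le \frac14$ and $\lambda(1+bj^2) \le \frac14 + \frac{j^2}{4k}$, so
$$\E_{x\sim\sigma}[xe^{\lambda x}] \le e^{1/4}\Big( s + \frac{2s}{b}\sum_{j=1}^k \frac{1+bj^2}{j^2}\Big) \le e^{1/4}s(1+4k) \le 7sk .$$
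It follows that $4N\,\E[Y_1^2e^{\lambda Y_1}] \le 7Nsk + O(1) \le 8Nsk$.

If $0 \le V \le Y_1$, then $e^{\pm\lambda V} \le 1 \pm \lambda V + \frac{\lambda^2}{2}Y_1^2e^{\lambda Y_1}$, and hence
$$\ln \E e^{\pm\lambda(V - \E V)} \le \frac{\lambda^2}{2}\,\E[Y_1^2e^{\lambda Y_1}].$$
Apply this with $V = Y_1$ and with $V = (Y_1\ln Y_1)/L$. Each one-sided deviation of $S$ or $U/L$ from its mean by $\eta N$ then has probability at most
$$\exp(-\lambda\eta N + 4\lambda^2Nsk) \le \exp(-56\lambda N/L) \le N^{-7k}.$$
Here we used $4\lambda sk = s/b \le 1/L$ and $\lambda N \ge kL^2/8$. So the event
$$E := \big\{|S - \E S| > \eta N\big\} \cup \big\{|U - \E U| > 57N\big\}$$
has probability at most $4N^{-7k}$.

\emph{Removing $E$.} Let $p_0 = 1, p_1,\dots,p_k$ be the orthonormal polynomials of $\nu$. For integers $0 \le x \le k$ we have $\nu(x) \ge \frac12N^{-x}$, so these polynomials exist and satisfy $|p_j(x)| \le \sqrt2\,N^{x/2}$. For $i \le k$, the $i$th forward difference of $p_j$ at $0$ is therefore at most $\sqrt2\,(1+\sqrt N)^i$ in absolute value. Newton's formula gives, for $1 \le j \le k$ and $y \in \{0,\dots,N\}$,
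$$|p_j(y)| \le \sqrt2\sum_{i=0}^j \binom yi (1+\sqrt N)^i \le N^{2j}.$$

The products $\prod_a p_{j_a}(y_a)$ with $\sum_a j_a \le k$ form an orthonormal basis, under $\nu^{\otimes 4N}$, for the polynomials of degree at most $k$. There are at most $(4N+1)^k \le N^{2k}$ of them, so their squares sum to at most $M := N^{6k}$. Since $4N^{-7k} \le 1/(2M)$, Lemma \ref{lem:trim} applies. It gives a new law for $(Y_1,\dots,Y_{4N})$ that avoids the set $E$ and has the same moments up to degree $k$.

Under this law, \eqref{eq:means} shows that $Y_0 := N - S$ always lies in $[0, 4\eta N]$. Let $\pi_h$ be the law of the $N$-type $Q := (Y_0,\dots,Y_{4N})/N$. As $Q$ is an affine function of $(Y_1,\dots,Y_{4N})$, its moments up to degree $k$ do not depend on $h$. Finally, $0 \le Y_0\ln Y_0 \le 4\eta NL = O(N)$, so for every outcome,
\[
\Ent(Q) = L - \frac{U + Y_0\ln Y_0}{N} = L - \theta\ln s + O(1) = h + O(1). \qedhere
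\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fine}]
For $0 \le j < K$, let $\theta_j := (\alpha + \pi j)/K$ and $q_\alpha(j) := \frac2K\sin^2\theta_j$. The sum $\sum_j\cos(2l\theta_j)$ equals $K\cos(2l\alpha/K)$ if $K$ divides $l$, and vanishes otherwise. Also, $\sin^{2i}\theta$ is a linear combination of the functions $\cos(2l\theta)$ with $0 \le l \le i$. Hence $q_\alpha$ is a probability vector whose first $k$ power sums do not depend on $\alpha$.

Permute the coordinates of $q_\alpha$ uniformly at random. The resulting priors are $k$-equivalent, because a symmetric polynomial of degree at most $k$ is a function of the first $k$ power sums.

From $\ln\sin^2\theta = -2\ln2 - 2\sum_{l\ge1}\cos(2l\theta)/l$, the coefficient of $\cos(2l\theta)$ in $\sin^2\theta\,\ln\sin^2\theta$ is $1/(l(l^2-1))$ for $l \ge 2$. This Fourier series converges absolutely, and summing it over the $\theta_j$ gives
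$$\Ent(q_\alpha) = \text{const} - 2\sum_{i\ge1}\frac{\cos(2i\alpha)}{iK(i^2K^2-1)} .$$
So $\Ent(q_{\pi/2}) - \Ent(q_0) \ge 4/K^3$. Let $h_*$ be the midpoint of these two entropies, and apply the intermediate value theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For $j \le k$, expand
$$\prod_{l=1}^j \hat P_n(a_l) = n^{-j}\sum_{i_1,\dots,i_j}\ifn(Z_{i_1} = a_1,\dots,Z_{i_j} = a_j).$$
By exchangeability, its expectation under $\mu_\cA$ is determined by $n$ and $\omega^{(k)}_\cA$, and is within $j^2/n$ of $\omega_\cA^{(j)}(a_1,\dots,a_j)$. This proves the claim about $\hat R$. It also shows that along a sequence realizing $(\omega^*,r)$, the expectation of any polynomial in $\hat P_n$ of degree at most $k$ has a limit that depends only on $\omega^*$.

Given its type, a sample from $\mu_\cA$ is uniform on the strings of that type. The chain rule and the bounds on types give $|\frac1n\Ent(\mu_\cA) - \E_{\mu_\cA}[\Ent(\hat P_n)]| \le \delta_n$. By Theorem \ref{thm:source},
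\begin{align}
\label{eq:reduce}
\big| R_n(\cA) - \Ent(\omega_\cA,P) + \E_{\mu_\cA}[\Ent(\hat P_n)] \big| \le \delta_n .
\end{align}
Consequently, every polynomial $f$ of degree at most $k$ gives
\begin{align}
\label{eq:osc}
W(m,k) \le \max_Q\, (\Ent - f)(Q) - \min_Q\, (\Ent - f)(Q).
\end{align}

We have $\Ent(Q) - G_k(Q) = \sum_a Q(a)\,\varepsilon(Q(a))$, where the sum is over the support of $Q$ and $\varepsilon(x) := \int_x^1F_k(t)\,dt/t$. Since $0 \le F_k(t) \le \min(1, 1/(k^2t))$, integration gives $0 \le \varepsilon(x) \le \psi(1/(k^2x))$. The function $\psi$ is increasing and concave, so by Jensen's inequality,
\begin{align}
\label{eq:approx}
0 \le \Ent(Q) - G_k(Q) \le \psi(m/k^2).
\end{align}
With \eqref{eq:reduce} and \eqref{eq:osc}, this proves the finite-sample bounds and $W(m,k) \le \psi(m/k^2)$.

For the last claim, let $k \ge 2$. Write $x = \sin^2\theta$ with $0 < \theta \le \pi/2$, and put $v := \min(k^2x,1)$. Then
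\begin{align}
\label{eq:fejer}
cv \le 1 - F_k(x) = \frac{2}{k^2}\sum_{i,j=1}^k\sin^2\big((i-j)\theta\big) \le v .
\end{align}
The upper bound follows from $|\sin l\theta| \le |l|\sin\theta$ and $F_k \ge 0$. For the lower bound, if $k^2x \ge 2$ then $F_k(x) \le 1/2$. Otherwise $k\theta \le \pi/\sqrt2 < \pi$, so each term of the sum is at least a constant times $(i-j)^2x$.

Integrating $F_k(t) \ge 1 - k^2t$ up to $t = 1/k^2$, and using the bounds on $\varepsilon$ above, we also get $|\varepsilon(x) - \ln(1/v)| \le 1$.

Now take $f(Q) := G_k(Q) + \Lambda\sum_aQ(a)F_k(Q(a))$. Then $\Ent(Q) - f(Q)$ is within $1$ of $\sum_a Q(a)\,d(Q(a))$, where $d(x) := \ln(1/v) - \Lambda F_k(x)$. By \eqref{eq:fejer},
$$\ln(c\Lambda) - \Lambda \le \ln\frac1v - \Lambda + c\Lambda v \le d(x) \le \ln\frac1v - \Lambda + \Lambda v .$$
For $v \in [e^{-\Lambda},1]$, the right side is at most $1$, by convexity in $v$. For $v < e^{-\Lambda}$, it is at most $\ln\frac{1}{mx} + 1$. So $d(x) \le 1 + \frac1{mx}$ in both cases, and $\sum_aQ(a)\,d(Q(a)) \le 2$. Eq.~\eqref{eq:osc} now gives $W(m,k) \le \Lambda - \ln\Lambda + O(1)$.
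\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:test}]
Let $N := \lfloor (m-1)/4\rfloor$ and $L := \ln N$. Since $\gamma \le L$, at least one sample or query is needed. The acceptance probability of a test with $k$ samples is a polynomial in $Q$ of degree at most $k$. The same holds for $k$ adaptive queries to a uniformly shuffled list of type $Q$, because new queries then return samples without replacement.

Suppose that $k^2L^3 \le Ne^{-\gamma - 2C_0}$, and set $h := \ln(k^2L^3) + C_0$. The priors at the two ends of the range in Lemma \ref{lem:coarse} are supported on $\{\Ent \le h\}$ and $\{\Ent \ge h + \gamma\}$ respectively. They give the same average acceptance probability, so no weak test exists at level $h$. This proves the lower bound.

For the upper bound, take $k = \lceil2\sqrt{me^{-\gamma}}\rceil$, so that $w := \psi(m/k^2) < \psi(e^{\gamma-1}) = \gamma$. By \eqref{eq:approx}, the polynomial $G_k - h - (\gamma - w)/2$ is negative where $\Ent \le h$ and positive where $\Ent \ge h+\gamma$. Having degree at most $k$, it is the expectation of a bounded function $\xi$ of $k$ samples. Accept with probability $\frac12 + \epsilon\xi$, for a small enough $\epsilon > 0$.
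\end{proof}

\end{document}
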